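\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\A}{\mathcal A}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eq}[1]{Eq.~(\ref{#1})}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Beyond the frequency window:\\ Optimal zero-shot super-resolution of hyperbolic propagators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
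A solution operator learned at finite resolution is observed only on a window of Fourier modes $|k|\le\Xi$. For data with jumps, truncation to that window leaves an error of order $\Xi^{-1/2}$, the level at which the microlocal neural operator of N'guessan and Kim stops improving. We prove that the window contains exponentially more information than this. For a strictly hyperbolic equation with unknown analytic coefficients, the low-frequency block of the time-$T$ propagator determines that propagator up to frequency $e^{c\Xi}$. It determines the evolution of discontinuous data with error $e^{-c\Xi}$. The result holds in every dimension and for every fixed $T$, with no assumption on caustics or on the separation of arrivals. The coefficients may depend on time and need not be identifiable. The range is optimal up to the value of $c$. Under noise of size $\delta\le1/\Xi$, the logarithm of the largest recoverable frequency has exact order $\min\{\Xi,\log(1/\delta)\}$. For $C^r$ coefficients with $r$ large, that frequency is $\Xi^{\Theta(r)}$. An explicit phase--amplitude fit attains the exponential range and predicts each value of a propagated wave packet in time polynomial in $\Xi$. The main tool is a Tur\'an-type inequality for exponential sums with analytic amplitudes, uniform as the exponents collide.
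\end{abstract}

\section{Introduction}
\label{sec:intro}

Neural operators are trained on coarse grids and often evaluated on finer ones, a use known as zero-shot super-resolution \citep{li2021}. Whether anything has been learned about the unseen frequencies is disputed. Experiments report systematic failure \citep{sakarvadia2025}, and the task can be impossible even for an operator of rank one \citep{subedi2026}. The positive result of the latter paper assumes regular outputs. A wave equation does not smooth its data, so its output at the unseen frequencies is as large as its input there.

\citet{mino} argue that such an equation should be learned through the phase and amplitude of its propagator, which are far more regular than the fields they transport. Their microlocal neural operator (MiNO) nevertheless stops at a floor. On a square wave, its error settles at the Fourier tail of the reconstruction window, which has order $\Xi^{-1/2}$. Their trained models also stay within one phase chart per branch. This suggests a question. If the generator is so regular, does its behavior inside the window determine the propagator outside, and how far out?

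We answer the question in the setting where the equation is unknown and only the windowed propagator is given. For analytic coefficients, the range is exponential in $\Xi$, and no method can do better. Equivalently, a training resolution of order $\log\Lambda$ is necessary and sufficient for prediction at frequency $\Lambda$. The closest earlier methods that we know of reach frequency of order $\Xi^2$, and they use the known medium \citep{fang2017}.

The mechanism is one-dimensional. Send a Gaussian packet of frequency $\lambda$ from a fixed point in a fixed direction, and record the solution at a fixed receiver. Up to an exponentially small error, the record is a sum of terms $e^{i\lambda S_j}b_j(\lambda)$, one for each characteristic branch, with $b_j$ analytic in $1/\lambda$. In that variable, infinite frequency is close to the window. The difficulty is that the phases $S_j$ may nearly coincide, in which case the individual phases and amplitudes cannot be recovered stably. We show that their sum can still be extrapolated. Appendix~\ref{app:related} compares this with earlier work.

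\paragraph{Contributions.}
\begin{enumerate}
\item Exponential extrapolation. Two analytic hyperbolic propagators that agree on a window of size $\Xi$ remain exponentially close up to frequency $e^{c\Xi}$, stably under noise (Theorem~\ref{thm:main}). The $\Xi^{-1/2}$ floor becomes $e^{-c\Xi}$ (Corollary~\ref{cor:rough}).
\item Matching limits. The exponential range, and its reduction by noise or finite smoothness, are optimal up to constant factors in the exponents (Theorems~\ref{thm:smooth} and~\ref{thm:sharp} and Corollary~\ref{cor:horizon}).
\item An estimator without charts. A regularized fit of complex phases and amplitudes attains the exponential range. Each packet prediction uses one source, one receiver and one octave, and takes polynomial time (Theorem~\ref{thm:estimator}).
\item An inequality for colliding phases. An exponential sum with analytic amplitudes that is small on one octave is controlled on the entire half-line, with constants that depend only on the number of terms (Theorem~\ref{thm:turan}).
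\end{enumerate}

\section{Windowed propagators and the extrapolation problem}
\label{sec:setting}

\subsection{Hyperbolic Cauchy propagators}

\paragraph{Problem setting.}
Fix integers $d,m\ge1$ and numbers $T>0$ and $M\ge2$. Write $\T^d=(\R/2\pi\Z)^d$ and $D=-i\partial$, and consider
\begin{equation}
\label{eq:P}
P=D_t^m+\sum_{j<m,\ j+|\alpha|\le m}a_{j\alpha}(t,x)D_t^jD_x^\alpha .
\end{equation}
We assume throughout that, for $t\in[0,T]$ and real $(x,\xi)$, the principal symbol $p(t,x,\tau,\xi)$ has real roots $\tau_1,\dots,\tau_m$ with
\begin{equation}
\label{eq:gap}
|\tau_i-\tau_j|\ge|\xi|/M\qquad(i\ne j).
\end{equation}
The propagator is $Uf=u(T,\cdot)$, where
\[
Pu=0,\qquad u(0)=f,\qquad D_t^lu(0)=0\quad(1\le l<m).
\]
The case $m=1$ contains variable-coefficient advection. The case $m=2$ contains the wave equation with zero initial velocity in anisotropic, time-dependent media.

\paragraph{Energy estimates.}
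We use the standard estimate for strictly hyperbolic operators \citep[Sec.~23.2]{hormander}: for integers $0\le s\le m+d$ and $0\le t\le T$,
\begin{equation}
\label{eq:energy}
\sum_{l<m}\norm{D_t^lu(t)}_{H^{s-l}}\le C\sum_{l<m}\norm{D_t^lu(0)}_{H^{s-l}}+C\int_0^t\norm{Pu(t')}_{H^{s-m+1}}\dd t'.
\end{equation}
Its constant involves only finitely many derivatives of the coefficients. Fix $r_0=r_0(d,m)\ge3$ so that a bound on $r_0$ derivatives suffices. In particular, $U$ is bounded on $L^2$ and on $H^d\subset L^\infty$.

\paragraph{Coefficient classes.}
For an integer $R\ge1$, the class $\A_R$ consists of the operators whose coefficients are holomorphic on
\[
\{\operatorname{dist}(t,[0,T])<1/R,\ |\Im x|<1/R\},
\]
with all derivatives of order at most $r_0$ bounded there by $M$. Every strictly hyperbolic operator with analytic coefficients lies in such a class for some $R$ and $M$. For an integer $r\ge r_0$, the class $\mathcal C^r$ consists of the operators whose coefficients have norm at most $M$ in $C^r(\R\times\T^d)$.

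Unless stated otherwise, positive constants $C,c,\theta$ depend only on $d,m,T,M$ and may change from line to line. Norms without a subscript are $L^2$ norms or $L^2\to L^2$ operator norms.

\subsection{Window data and the extrapolation horizon}

Let $e_k=e^{ik\cdot x}$, and let $\Pi_\Xi$ be the orthogonal projection onto the modes $|k|\le\Xi$. A learner at resolution $\Xi$ sees at most the finite matrix $\Pi_\Xi U\Pi_\Xi$, in which both inputs and outputs are truncated. Two propagators are indistinguishable at noise level $\delta$ when
\begin{equation}
\label{eq:window}
\norm{\Pi_\Xi(U-U')\Pi_\Xi}\le\delta .
\end{equation}

\begin{definition}[Extrapolation horizon]
Fix a class of operators and a tolerance $\gamma>0$. The horizon $H(\Xi,\delta)$ is the supremum of the $\Lambda$ for which \eq{eq:window} implies $\norm{(U-U')\Pi_\Lambda}\le\gamma$ for all pairs in the class.
\end{definition}

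Suppose that the window is measured with error $\delta/2$. Below the horizon, every member of the class that fits the measurement is accurate to $\gamma$. Above it, no estimator can guarantee accuracy $\gamma/2$.

\begin{remark}[The coefficients are not identifiable]
Let $v$ be a small analytic vector field. The change of variables $x\mapsto x+t^m(T-t)^mv(x)$ alters $P$ but preserves the Cauchy data and the solution at time $T$. Even the whole operator $U$ therefore does not determine $P$. Extrapolation cannot proceed by first recovering the equation.
\end{remark}

\section{Phase--amplitude extrapolation}
\label{sec:method}

The learned object is a set of complex phases and amplitudes, indexed by a source in phase space and a receiver. All proofs are in Appendix~\ref{app:proofs}.

\subsection{Wave-packet representation}

For $y\in\T^d$, a unit vector $\omega$ and $\lambda\ge1$, define the periodic Gaussian packet
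\begin{equation}
\label{eq:packet}
g_\lambda(x)=g_{y,\omega,\lambda}(x)=\sum_{\nu\in2\pi\Z^d}e^{i\lambda\phi_0(x+\nu)}
=(2\pi\lambda)^{-d/2}\sum_{k\in\Z^d}e^{-|k-\lambda\omega|^2/(2\lambda)}e^{ik\cdot(x-y)},
\end{equation}
where $\phi_0(x)=\omega\cdot(x-y)+\frac i2|x-y|^2$. The second expression gives, for $k\ne0$,
\begin{equation}
\label{eq:synthesis}
e_k=\Big(\frac{|k|}{2\pi}\Big)^{d/2}\int_{\T^d}g_{y,k/|k|,|k|}\,e^{ik\cdot y}\dd y .
\end{equation}
An integer $N\ge1$ will measure the accuracy. With large integer constants $C_*$ and $C^*$, and a constant $C_0$, all fixed in the proofs, put
\[
\lambda_*=C_*R^2N,\qquad \Xi_*=C^*\lambda_*,\qquad I=[2\lambda_*,4\lambda_*],\qquad
\mathcal K=\{z:|\Re z|\le C_0,\ 0\le\Im z\le C_0\}.
\]
For $S\in\mathcal K^m$ and complex coefficients $\beta=(\beta_{jk})$, the model is
\begin{equation}
\label{eq:model}
F_{S,\beta}(\lambda)=\sum_{j=1}^me^{i\lambda S_j}\sum_{k=0}^N\beta_{jk}\Big(\frac{\lambda_*}{\lambda}\Big)^k .
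\end{equation}

\begin{proposition}[Packet responses]
\label{prop:beam}
Let $P\in\A_R$. For every $y,\omega,x$ and $N$, there are $S\in\mathcal K^m$ and $\beta$, with $|\beta_{jk}|\le Ce^{-k}$, such that
\[
|Ug_\lambda(x)-F_{S,\beta}(\lambda)|\le C\lambda^Ce^{-N}\qquad\text{for all }\lambda\ge\lambda_* .
\]
\end{proposition}

This is a quantitative Gaussian-beam expansion. The phases are complex, so one term per characteristic root suffices through every caustic.

\subsection{The training principle}

Suppose that $\Xi\ge\Xi_*$ and that a matrix $G$ is given with
\begin{equation}
\label{eq:data}
\norm{G-\Pi_\Xi U\Pi_\Xi}\le e^{-N}.
\end{equation}
For a source $(y,\omega)$ and a receiver $x$, form the signal
\[
\sigma(\lambda)=(\Pi_{\Xi_*}G\,\Pi_{8\lambda_*}g_\lambda)(x),\qquad\lambda\in I .
\]

\begin{lemma}[Responses visible in the window]
\label{lem:window}
In this setting, for $P\in\A_R$,
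\[
\norm{(U-\Pi_{\Xi_*}G)\Pi_{8\lambda_*}}_{L^2\to L^\infty}\le C\lambda_*^Ce^{-N},\qquad
\sup_{\lambda\in I}|\sigma(\lambda)-Ug_\lambda(x)|\le C\lambda_*^Ce^{-N}.
\]
\end{lemma}

The training objective is
\begin{equation}
\label{eq:objective}
\mathcal J(S,\beta)=\int_I|\sigma-F_{S,\beta}|^2\dd\lambda+4^{-N}|\beta|^2,\qquad S\in\mathcal K^m .
\end{equation}
A \emph{fit} is any $\widehat F=F_{S,\beta}$ with $\mathcal J(S,\beta)\le\inf\mathcal J+4^{-N}$. Fits need not be unique.

\subsection{Reconstruction}

Choose fits $\widehat F_{y,\omega,x}$ measurably. Define $\widehat Ue_k=\Pi_{\Xi_*}Ge_k$ for $|k|\le8\lambda_*$. For larger $|k|$, follow \eq{eq:synthesis} and set
\begin{equation}
\label{eq:Uhat}
\widehat Ue_k(x)=\Big(\frac{|k|}{2\pi}\Big)^{d/2}\int_{\T^d}\widehat F_{y,k/|k|,x}(|k|)\,e^{ik\cdot y}\dd y .
\end{equation}
The construction uses the constants of the class and no other information about the equation.

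\section{Theory of frequency extrapolation}
\label{sec:theory}

\subsection{A Tur\'an-type inequality for colliding phases}

Let $\lambda_0>0$, and consider
\begin{equation}
\label{eq:sum}
f(\lambda)=\sum_{j=1}^ne^{i\lambda S_j}b_j(\lambda),\qquad\Im S_j\ge0,
\end{equation}
where each $b_j$ is holomorphic, with $|b_j|\le1$, on $\{|\lambda|>\lambda_0/2\}$. The exponents may be arbitrarily large or arbitrarily close together, and the amplitudes may vanish.

\begin{theorem}[One octave controls the half-line]
\label{thm:turan}
There are $C_n\ge1$ and $\theta_n\in(0,1]$, depending only on $n$, such that $|f|\le\varepsilon$ on $[\lambda_0,2\lambda_0]$ implies
\[
|f(\lambda)|\le C_n\frac{\lambda}{\lambda_0}\,\varepsilon^{\theta_n}\qquad\text{for all real }\lambda\ge\lambda_0 .
\]
\end{theorem}

The point is that the power of $\lambda$ does not depend on $\varepsilon$. At accuracy $\varepsilon=e^{-N}$, each amplitude has about $N$ relevant coefficients. A direct use of Tur\'an's inequality then loses a factor $(C\lambda/\lambda_0)^{CN}$, which is useless beyond a constant multiple of $\lambda_0$.

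\subsection{Window-to-propagator stability}

\begin{proposition}[Stability with explicit analyticity radius]
\label{prop:radius}
Let $P,P'\in\A_R$ and $\Xi\ge\Xi_*$, and suppose that \eq{eq:window} holds with $\delta=e^{-N}$. Then, for all $\Lambda\ge1$,
\[
\norm{(U-U')\Pi_\Lambda}\le C(\lambda_*\Lambda)^Ce^{-\theta N}.
\]
\end{proposition}

\begin{theorem}[Exponential extrapolation]
\label{thm:main}
Fix $R$, and allow the constants to depend on it. If $P,P'\in\A_R$ satisfy \eq{eq:window} with $\Xi\ge1$ and $\delta\ge0$, then
\begin{equation}
\label{eq:main}
\norm{(U-U')\Pi_\Lambda}\le C\Lambda\,\big(\delta^\theta+e^{-c\Xi}\big)\qquad\text{for all }\Lambda\ge1 .
\end{equation}
\end{theorem}

\begin{corollary}[Rough and discontinuous data]
\label{cor:rough}
Under the same hypotheses, for every $s>0$ and $f\in H^s$,
\[
\norm{Uf-U'f}\le C\big(\delta^\theta+e^{-c\Xi}\big)^{s/(1+s)}\norm f_{H^s}.
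\]
\end{corollary}

Square waves belong to $H^s$ for every $s<1/2$. Exact window data therefore determine their evolution with error $Ce^{-c\Xi}$. Here the new initial datum is supplied at full resolution, and only the operator was observed at low resolution.

\begin{theorem}[Finite smoothness]
\label{thm:smooth}
There are $r_1$ and $c>0$ with the following property. If $r\ge r_1$ and $P,P'\in\mathcal C^r$ satisfy \eq{eq:window} with $\Xi\ge1$ and $\delta=\Xi^{-r}$, then
\[
\norm{(U-U')\Pi_\Lambda}\le C_r\,\Lambda\,\Xi^{-cr}\qquad\text{for all }\Lambda\ge1 .
\]
The constant $c$ does not depend on $r$.
\end{theorem}

\subsection{Accuracy and cost of the estimator}

Fix $R$, and allow the constants to depend on it. Given a measurement of the window with error $\delta$, take
\[
N=\big\lfloor\min\{\Xi/(C^*C_*R^2),\ \log(1/\delta)\}\big\rfloor,
\]
and assume $N\ge1$. Then $\Xi\ge\Xi_*$ and \eq{eq:data} hold.

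\begin{theorem}[Every fit extrapolates]
\label{thm:estimator}
Let $P\in\A_R$. Every fit satisfies
\[
|Ug_\lambda(x)-\widehat F_{y,\omega,x}(\lambda)|\le C\lambda^Ce^{-\theta N}\qquad(\lambda\ge2\lambda_*),
\]
and $\norm{(U-\widehat U)\Pi_\Lambda}\le C\Lambda^Ce^{-\theta N}$ for $\Lambda\ge1$. A deterministic algorithm computes a fit in $N^{O(1)}$ bit operations, reading $O(N)$ bits of $y,\omega,x$ and of each entry of $\Pi_{\Xi_*}G\Pi_{\Xi_*}$.
\end{theorem}

Thus, from sufficiently accurate data, one value of a packet of frequency $\lambda$ is predicted to accuracy $1/\lambda$ with a window of size $O(\log\lambda)$ and at cost $(\log\lambda)^{O(1)}$.

\begin{remark}[A linear estimator cannot extrapolate]
Consider $P=D_t-aD_{x_1}$ with unknown $a\in[0,2\pi/T]$, and let $k=(k_1,0,\dots,0)$ with $k_1>\Xi$. Average over $a$ with weight $e^{-ik_1aT}$. The windows average to zero, whereas $Ue_k$ averages to $e_k$. Every estimator that is linear in the window therefore has relative error at least one on $e_k$ for some $a$. Fitting the phase is the nonlinear step that avoids this obstruction.
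\end{remark}

\subsection{Sharpness}

Let $P_0$ be a homogeneous operator of the form in \eq{eq:P} with constant coefficients bounded by $M/2$. Assume that it satisfies \eq{eq:gap} with $M/2$ in place of $M$, and that its propagator does not fix $e^{ix_1}$. Such an operator exists for every $d,m,T$ once $M$ is large. Unit-speed advection along $x_1$ and the unit-speed wave operator qualify when $T\notin2\pi\Z$. In this subsection, constants may also depend on $P_0$ and $R$.

\begin{theorem}[Limits of extrapolation]
\label{thm:sharp}
There is $\gamma_0>0$ such that, for every $\Xi\ge2$, one can find time-independent operators $P,P'$ satisfying \eq{eq:window} and $\norm{(U-U')\Pi_\Lambda}\ge\gamma_0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $P,P'\in\A_R$, $\delta=0$ and $\Lambda=e^{C\Xi}$;
\item[(b)] $P,P'\in\mathcal C^r$, $\delta=0$ and $\Lambda=C_r\Xi^{r+m}$;
\item[(c)] $P,P'\in\A_R$, any given $\delta\in(0,1]$, and $\Lambda=C\Xi^m/\delta$.
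\end{enumerate}
\end{theorem}

\begin{corollary}[The horizon]
\label{cor:horizon}
Fix $0<\gamma<\gamma_0$, and let $\Xi$ be sufficiently large. For the class $\A_R$ and $0\le\delta\le1/\Xi$,
\[
c\min\{\Xi,\log(1/\delta)\}\le\log H(\Xi,\delta)\le C\min\{\Xi,\log(1/\delta)\}.
\]
For the class $\mathcal C^r$ with $r\ge r_1$, one has $\Xi^{cr}\le H(\Xi,0)\le\Xi^{r+m+1}$.
\end{corollary}

Case (a) also shows that the exponential rate in Corollary~\ref{cor:rough} is optimal up to the constant in the exponent.

\section{Discussion and conclusions}

\subsection{Applicability and scope}

The guarantee belongs to models that respect the structure of the propagator. These include any analytic hyperbolic equation fitted to the window and the representation in \eq{eq:model}. It does not extend to an unconstrained network trained on the same data. Noise is the other restriction: the horizon never exceeds $C\Xi^m/\delta$, so exponential range requires exponentially accurate data. Appendix~\ref{app:limitations} lists what remains open.

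\subsection{Conclusions}

The regularity of the phase--amplitude generator has a precise consequence for learning. A window of size $\Xi$ determines an analytic hyperbolic propagator up to a frequency exponential in $\Xi$, and no further. Caustics, colliding arrivals and an unidentifiable medium do not change this order. The truncation floor of propagator learning is therefore caused by the reconstruction, since the observed window already contains what is needed to pass it.

\appendix
\section{Notation}

\begin{center}
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$P,\ U,\ m$ & Hyperbolic operator; its time-$T$ propagator; its order\\
$\A_R,\ \mathcal C^r$ & Analytic class of radius $1/R$; class of smoothness $r$\\
$\Xi,\ \Lambda,\ \delta$ & Observed window; target frequency; noise level\\
$N,\ \lambda_*,\ \Xi_*,\ I$ & Accuracy parameter; base frequency; window used; training octave\\
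$g_\lambda,\ \sigma$ & Gaussian packet; its response as read from the window\\
$S_j,\ \beta_{jk},\ F_{S,\beta}$ & Complex phases; amplitude coefficients; model response\\
\bottomrule
\end{tabular}
\end{center}

\section{Related work}
\label{app:related}

\subsection{Super-resolution and operator learning}
\citet{subedi2026} give impossibility results for zero-shot super-resolution and generalization bounds under H\"older regularity of the outputs. Theorem~\ref{thm:main} concerns operators that preserve high-frequency energy and controls them on inputs far outside the window. \citet{cai2026} use the frequency locality of waves to design a neural operator. \citet{wang2023} bound the number of input--output pairs needed for hyperbolic equations in one space dimension, and \citet{chen2026} obtain learning rates for pseudo-differential operators. Those bounds concern the amount of data, whereas the resource here is its bandwidth. \citet{mino} assume a known symbol and retain the frequency tail as a separate error term. Their phase--amplitude target and their truncation floor are the starting point of this paper.

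\subsection{Low-frequency probing}
\citet{fang2017} extract ray directions from a solution at frequency of order $\sqrt\Lambda$ and use them to solve the Helmholtz equation at frequency $\Lambda$. They build on the numerical microlocal analysis of \citet{benamou2004}. \citet{lidemanet2016} extend the band of seismic records by tracking the phases and amplitudes of individual events. That is the closest predecessor in spirit of \eq{eq:objective}. We are not aware of an earlier exponential range or a matching impossibility result in this literature.

\subsection{Extrapolation and exponential sums}
\citet{demanet2019} treat stable extrapolation of one analytic function. Exponentially accurate removal of the Gibbs phenomenon is classical for known jump locations \citep{gottlieb1997}. \citet{batenkov2015} treats unknown, separated jumps, and \citet{bgy2021} treat nearly colliding sources with constant amplitudes. The inequalities of \citet{turan1984}, \citet{tijdeman1971} and \citet{nazarov1993} need no separation, but their growth exponent is proportional to the number of terms counted with multiplicity. Theorem~\ref{thm:turan} allows infinitely many amplitude coefficients with a fixed growth exponent.

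\subsection{Classical microlocal theory and the present contribution}
Gaussian beams are described by \citet{ralston1982}. Factorial bounds and exponentially accurate truncation are standard in analytic microlocal analysis \citep{sjostrand1982} and for semiclassical packets \citep{hagedorn1999}. Proposition~\ref{prop:beam} follows those ideas, and we prove it to obtain uniformity in $R$. Eliminating the linear parameters from \eq{eq:objective} is the variable projection method of \citet{golub1973}. The new parts are Theorem~\ref{thm:turan} and the resulting upper and lower bounds for the horizon.

\section{Proofs}
\label{app:proofs}

\subsection{The Tur\'an-type inequality}

Write $\mathcal M_h(\varrho)=\max_{|\lambda|=\varrho}|h(\lambda)|$ and $D=-i\,\mathrm d/\mathrm d\lambda$. The first lemma is a form of an estimate of \citet{tijdeman1971}.

\begin{lemma}
\label{lem:growth}
If $h$ is entire and $(D-s_1)\cdots(D-s_q)h=0$ with $|s_l|\le\eta$, then
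\[
\mathcal M_h(L)\le q\,(L/\varrho)^{q-1}e^{2\eta L}\mathcal M_h(\varrho)\qquad(0<\varrho\le L).
\]
\end{lemma}

\begin{proof}
Let $E_k(\lambda)$ be the divided difference of $s\mapsto e^{i\lambda s}$ at $s_1,\dots,s_{k+1}$. For $l,k<q$, the value of $(D-s_1)\cdots(D-s_l)E_k$ at zero is $\delta_{lk}$. Hence $h=\sum_{k<q}c_kE_k$ with $c_k=(D-s_1)\cdots(D-s_k)h(0)$. The Hermite--Genocchi formula gives $|E_k(\lambda)|\le|\lambda|^ke^{\eta|\lambda|}/k!$. Cauchy's estimates give
\[
|c_k|\le\sum_{l\le k}\binom kl\eta^{k-l}\,l!\,\varrho^{-l}\mathcal M_h(\varrho)\le k!\,\varrho^{-k}e^{\eta\varrho}\mathcal M_h(\varrho).
\]
Summing over $k$ proves the claim.
\end{proof}

We also use the two-constants theorem \citep{ransford1995} in the following form. Suppose that $h$ is holomorphic with $|h|\le B$ on a domain, where $B\ge1$, and that $|h|\le\varepsilon\le1$ on a segment in that domain. Then $|h|\le B\varepsilon^{\theta_0}$ on a given compact subset, where $\theta_0>0$ depends only on the configuration up to similarity. Two configurations are needed:
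\begin{itemize}
\item the annulus $1/2<|\lambda|<4$, the segment $[1,2]$ and the unit circle;
\item the disc $|\lambda|<2$, the segment $[0,1]$ and the closed unit disc.
\end{itemize}
Fix an absolute $\theta_0\in(0,1)$ that serves for both.

\begin{proof}[Proof of Theorem~\ref{thm:turan}]
We use induction on $n$. Constants in this proof depend only on $n$. By scaling, take $\lambda_0=1$. Since $|f|\le n$ on $[1,\infty)$, it suffices to consider small $\varepsilon=e^{-N}$, with $N$ a large real number, and $\lambda\ge2$.

We may also assume $S_1=0$. Indeed, let $S_1$ have the smallest imaginary part $\varsigma$. Then $e^{-i\lambda S_1}f$ has the form in \eq{eq:sum} and is at most $\varepsilon e^{2\varsigma}$ on $[1,2]$. The conclusion for this function implies the conclusion for $f$, because $e^{-\lambda\varsigma}e^{2\varsigma\theta_n}\le1$ for $\lambda\ge2$. Put $\eta=\max_j|S_j|$.

\emph{Step 1: frequencies that do not resolve the exponents.}
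Set $\kappa=\theta_0/(4n)$ and $\alpha=\kappa/16$. We claim that
\begin{equation}
\label{eq:step1}
\mathcal M_f(L)\le CL\varepsilon^{\kappa/8}\qquad\text{whenever }L\ge2\text{ and }2\eta L\le\alpha N .
\end{equation}
For such $L$, we have $|f|\le ne^{\alpha N}$ on $1/2<|\lambda|\le2L$. The two-constants theorem gives $\mathcal M_f(1)\le ne^{\alpha N}\varepsilon^{\theta_0}$. At the radius $\varrho=L^{1-1/(4n)}$, Hadamard's three-circles theorem then gives
\[
\mathcal M_f(\varrho)\le ne^{\alpha N}\varepsilon^{\kappa}.
\]
Let $K=\lceil\kappa N/\log L\rceil$, so that $L^{-K}\le\varepsilon^\kappa\le L^{1-K}$. Each amplitude has an expansion $b_j=\sum_{k\ge0}b_{jk}\lambda^{-k}$ with $|b_{jk}|\le2^{-k}$. Let $f_K$ be obtained from $f$ by keeping the terms with $k<K$. Then
\[
|f-f_K|\le2ne^{\alpha N}|\lambda|^{-K}\quad(1\le|\lambda|\le L),
\qquad\text{so}\qquad
\mathcal M_{f_K}(\varrho)\le3ne^{\alpha N}L^{1-3K/4}.
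\]
The entire function $\lambda^{K-1}f_K$ is annihilated by $\prod_j(D-S_j)^K$, which has order $nK$. Since $(L/\varrho)^{nK}=L^{K/4}$, Lemma~\ref{lem:growth} yields
\[
\mathcal M_{f_K}(L)\le3n^2Ke^{2\alpha N}L^{1-K/2}.
\]
Finally, $K\le CL^{K/4}$ because $L\ge2$. Adding the truncation error gives
\[
\mathcal M_f(L)\le Ce^{2\alpha N}L^{1-K/4}\le CL\varepsilon^{\kappa/4-2\alpha},
\]
which is \eq{eq:step1}.

If $\eta=0$, and in particular if $n=1$, the proof is complete. Otherwise put $\ell=\max\{1,\alpha N/(4\eta)\}$. The hypothesis and \eq{eq:step1} show that
\begin{equation}
\label{eq:upto}
|f(\lambda)|\le C\lambda\varepsilon^{\kappa/8}\qquad(1\le\lambda\le2\ell).
\end{equation}

\emph{Step 2: a separating polynomial.}
Put $z_j=S_j/\eta$. The moduli $|z_j|$ lie in $[0,1]$ and include both endpoints. Hence there is a circle $|\zeta|=a<1$ that has some $z_j$ on each side and distance at least $1/(2n)$ from all of them. Let $A$ be the set of indices inside the circle. For an integer $k\ge1$, set $w(z)=\prod_j(z-z_j)^k$ and
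\[
Q(z)=\frac1{2\pi i}\oint_{|\zeta|=a}\frac{w(\zeta)-w(z)}{(\zeta-z)\,w(\zeta)}\dd\zeta .
\]
This is a polynomial of degree less than $nk$. By Cauchy's formula, $Q-\mathbf 1_A(j)$ vanishes to order at least $k$ at $z_j$. On $|z|=3$, we have $|Q|\le C_1^k$ with $C_1=C_1(n)\ge2$. Consequently, the Taylor coefficients of $Q$ about any point of the closed unit disc have absolute sum at most $2C_1^k$.

\emph{Step 3: separation on the octave $[\ell,2\ell]$.}
Choose
\[
\mu=\min\{\alpha/16,\ \kappa\theta_0/48\},\qquad
\rho=\mu N/\eta\le\ell/4,\qquad
k=\lfloor\mu N/(enC_1)\rfloor .
\]
Fix $\lambda_1\in[\ell,2\ell]$. The disc $|\lambda-\lambda_1|<2\rho$ lies in $\{|\lambda|>1/2\}$, and $|f|\le ne^{2\mu N}$ on it. A segment of length $\rho$ with endpoint $\lambda_1$ lies in $[\ell,2\ell]$. By \eq{eq:upto} and the two-constants theorem,
\[
|f(\lambda)|\le C\ell\,e^{2\mu N}\varepsilon^{\kappa\theta_0/8}\qquad(|\lambda-\lambda_1|\le\rho).
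\]
For a function holomorphic on this smaller disc, Cauchy's estimate bounds $(D/\eta)^l$ at the center by $(l/(\mu N))^l$ times the supremum. Since $nk\le\mu N$ and $C_1^k\le e^{\mu N}$, it follows that
\[
|Q(D/\eta)f(\lambda_1)|\le C\ell\,e^{3\mu N}\varepsilon^{\kappa\theta_0/8}\le C\ell\,\varepsilon^{\kappa\theta_0/16}.
\]
On the other hand, $Q(D/\eta)(e^{i\lambda S_j}b_j)=e^{i\lambda S_j}Q(z_j+D/\eta)b_j$. Apart from $\mathbf 1_A(j)b_j$, the last factor contains only derivatives of orders $k\le l<nk$. Therefore
\[
\big|Q(z_j+D/\eta)b_j(\lambda_1)-\mathbf 1_A(j)b_j(\lambda_1)\big|
\le2C_1^k\Big(\frac{nk}{\mu N}\Big)^k\le2e^{-k}.
\]
Let $f_A$ be the sum of the terms of $f$ with $j\in A$. We have shown that $|f_A|\le C\ell\varepsilon^c$ on $[\ell,2\ell]$. By \eq{eq:upto}, the same holds for $f-f_A$.

Both functions have at most $n-1$ terms. The induction hypothesis with $\lambda_0=\ell\ge1$ gives
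\[
|f(\lambda)|\le C\frac\lambda\ell\,(C\ell\varepsilon^c)^{\theta_{n-1}}\le C\lambda\,\varepsilon^{c\theta_{n-1}}\qquad(\lambda\ge\ell).
\]
Together with \eq{eq:upto}, this completes the induction.
\end{proof}

\subsection{Packet responses and window data}

\begin{proof}[Proof of Proposition~\ref{prop:beam}]
We lift to $\R^d$ and construct one beam for each root.

\emph{Step 1: phases.}
Fix a root $\tau=\tau_j$. Let $(x(t),\xi(t))$ solve
\[
\dot x=-\partial_\xi\tau,\qquad\dot\xi=\partial_x\tau,\qquad(x(0),\xi(0))=(y,\omega).
\]
Homogeneity gives $C^{-1}\le|\xi(t)|\le C$ on $[0,T]$. By \eq{eq:gap} and the implicit function theorem, $\tau$ extends holomorphically to a $(c/R)$-neighborhood of $[0,T]\times\R^d\times\{C^{-1}\le|\xi|\le C\}$. Its derivatives up to order three are bounded by $C$. Put
\[
\Omega(\rho)=\{(t,w)\in\mathbb C^{1+d}:\operatorname{dist}(t,[0,T])<\rho,\ |w-y|<\rho\},
\]
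and take $\rho=c_1/R$ with $c_1$ small. By Gronwall's inequality, the solution $(X,\Theta)(t,w)$ of Hamilton's equations with initial value $(w,\nabla\phi_0(w))$ is holomorphic on $\Omega(2\rho)$. Its first and second derivatives are bounded by $C$.

For real $t$, set $Y=\partial_wX(t,y)$ and $Z=\partial_w\Theta(t,y)$. Initially $(Y,Z)=(\mathrm{Id},i\,\mathrm{Id})$, and the linearized flow is real symplectic. Thus $Y^*Z-Z^*Y=2i\,\mathrm{Id}$, which implies
\[
\norm{Y^{-1}}\le C,\qquad\Im(ZY^{-1})=(YY^*)^{-1}\ge c\,\mathrm{Id}.
\]
For small $c_1$, the map $(t,w)\mapsto(t,X(t,w))$ is therefore biholomorphic on $\Omega(2\rho)$. The image of $\Omega(\rho/4)$ contains a real tube
\[
\{0\le t\le T,\ |x-x(t)|\le c_2/R\},\qquad c_2<1 .
\]
Define $\phi(t,X(t,w))=\phi_0(w)$. The method of characteristics and Euler's identity give $\nabla_x\phi=\Theta$ and $\partial_t\phi=\tau(t,x,\nabla_x\phi)$. In particular, $\phi$ has bounded derivatives up to order three. On the real ray, $\phi$ vanishes, its gradient is real, and its spatial Hessian is $ZY^{-1}$. After decreasing $c_2$, Taylor's formula gives
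\begin{equation}
\label{eq:positive}
\Im\phi(t,x)\ge c|x-x(t)|^2\qquad\text{on the real tube}.
\end{equation}

\emph{Step 2: transport equations.}
Restore the index $j$. The eikonal equation removes the leading term in
\[
e^{-i\lambda\phi_j}Pe^{i\lambda\phi_j}=\sum_{l=1}^m\lambda^{m-l}L_{jl}.
\]
We also write
\[
e^{-i\lambda\phi_j}D_t^le^{i\lambda\phi_j}=\lambda^l(\partial_t\phi_j)^l+\sum_{h=1}^l\lambda^{l-h}B_{jlh}.
\]
Express these operators in the coordinates $(t,w)$ of the $j$th beam. The operators $L_{jh}$ and $B_{jlh}$ have order at most $h$. By Cauchy's estimates for $\phi_j$ and the change of coordinates, their coefficients of order $h'$ are $O(R^{h-h'})$ on $\Omega(\rho)$. Moreover,
\[
L_{j1}=q_j(\partial_t+v_j),\qquad q_j=-i\,\partial_\tau p(t,x,\mathrm d\phi_j),
\]
where $q_j$, $1/q_j$ and $v_j$ are bounded by $C$.

Set $A_{jk}=0$ for $k<0$. For $k\ge0$, define $A_{jk}$ recursively by
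\begin{align}
L_{j1}A_{jk}&=-\sum_{h=1}^{m-1}L_{j,h+1}A_{j,k-h},\label{eq:transport}\\
\sum_j(\partial_t\phi_j)^lA_{jk}&=\delta_{l0}\delta_{k0}-\sum_j\sum_{h=1}^lB_{jlh}A_{j,k-h}
\qquad(t=0,\ 0\le l<m).\label{eq:match}
\end{align}
At $t=0$, all the coordinate systems agree. The Vandermonde matrix in \eq{eq:match} has a bounded inverse by \eq{eq:gap}.

\emph{Step 3: factorial bounds.}
Fix an integer $J\ge1$. For $0\le k\le J$, define
\[
\norm A_k=\sup_{\Omega(\rho-k\rho/(2J))}e^{-J|t|}|A|,\qquad n_k=\max_j\norm{A_{jk}}_k .
\]
Passing from one domain to the next, Cauchy's estimates bound an operator $L_{jh}$ or $B_{jlh}$ by $(CRJ)^h$. The weight changes by only a bounded factor over the polydiscs involved. Integrating $(\partial_t+v_j)A=E$ along the segment from $0$ to $t$ gives
\[
\norm A_k\le C\sup|A(0,\cdot)|+CJ^{-1}\norm E_k ,
\]
where the supremum is over the initial slice of the same domain. Thus $n_0\le C$, and
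\[
n_k\le C\sum_{h=1}^{m-1}\big[(CRJ)^h+J^{-1}(CRJ)^{h+1}\big]n_{k-h}
\le\sum_{h=1}^{m-1}(CR^2J)^h\,n_{k-h}.
\]
It follows that $n_k\le C(CR^2J)^k$. The amplitudes do not depend on $J$, so we may choose $J=k$ and absorb the weight:
\[
|A_{jk}|\le C(C_2R^2k)^k\qquad\text{on }\Omega(\rho/2).
\]
If $C_*\ge eC_2$, this yields
\begin{equation}
\label{eq:amp}
|A_{jk}|\,\lambda_*^{-k}\le Ce^{-k}\qquad(0\le k\le N).
\end{equation}

\emph{Step 4: the error.}
Take a smooth cutoff $0\le\psi\le1$ supported in $|x|<c_2$ and equal to one on $|x|\le c_2/2$. Let $\tilde u$ be the periodization of
\[
\sum_{j=1}^m\psi\big(R(x-x_j(t))\big)\,e^{i\lambda\phi_j(t,x)}\sum_{k=0}^NA_{jk}(t,x)\lambda^{-k}.
\]
Let $\lambda\ge\lambda_*$. Any fixed number of derivatives costs at most a factor $C\lambda^C$, since $R\le\lambda$.

Where a derivative falls on the cutoff, \eq{eq:positive} supplies the factor $e^{-c\lambda/R^2}$, which is at most $e^{-N}$ when $C_*$ is large. The same factor controls the part of $g_\lambda$ removed by the cutoff. By \eq{eq:transport} and \eq{eq:match}, all other terms in $P\tilde u$ and in the error of the Cauchy data cancel, except those involving $A_{jk}\lambda^{-k}$ with $N-m<k\le N$. These are bounded by \eq{eq:amp}. Hence
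\[
\sup_{0\le t\le T}\norm{P\tilde u(t)}_{H^d}+\sum_{l<m}\norm{D_t^l\tilde u(0)-\delta_{l0}g_\lambda}_{H^d}\le C\lambda^Ce^{-N}.
\]
By \eq{eq:energy} with $s=d$, the same bound holds for $\norm{\tilde u(T)-Ug_\lambda}_{L^\infty}$.

Finally, fix the receiver $x$. At most one lift of $x$ lies in the $j$th tube at time $T$. At that lift, take
\[
S_j=\phi_j(T,x),\qquad\beta_{jk}=\psi\big(R(x-x_j(T))\big)A_{jk}(T,x)\lambda_*^{-k}.
\]
If there is no such lift, set these numbers to zero. Then $\tilde u(T,x)=F_{S,\beta}(\lambda)$, and the required bounds follow from \eq{eq:positive} and \eq{eq:amp}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:window}]
Put $\mu=8\lambda_*$ and $N'=N+d+1$. Let $f=\Pi_\mu f$ with $\norm f=1$, and let $u$ be the corresponding solution. Define
\[
E_k(t)=\max_{|\alpha|=k}\sum_{l<m}\norm{D_t^l\partial_x^\alpha u(t)}_{H^{m-1-l}},\qquad
E(t)=\max_{k\le N'}\mu^{-k}E_k(t).
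\]
Cauchy's estimates bound spatial derivatives of order $l\ge1$ of the coefficients by $M(l-1)!\,(CR)^{l-1}$. Every term of order $m$ in $P$, other than $D_t^m$, contains a spatial derivative. For $|\alpha|=k\le N'$, Leibniz's rule therefore gives
\[
\norm{P\partial_x^\alpha u}\le C\sum_{l=1}^k\binom kl(l-1)!\,(CR)^{l-1}(E_{k-l+1}+E_{k-l})
\le Ck\mu^kE\sum_{l=1}^k\Big(\frac{CRk}\mu\Big)^{l-1}.
\]
For large $C_*$, the last sum is at most two. By \eq{eq:energy} with $s=m-1$,
\[
E(t)\le CE(0)+CN'\int_0^tE(t')\dd t',\qquad E(0)\le C\mu^{m-1}.
\]
Gronwall's inequality gives $\norm{|D_x|^{N'}Uf}\le C^{N'}\mu^{N'+m-1}$. Applying Cauchy--Schwarz to the Fourier series, we obtain
\[
\norm{(\mathrm{Id}-\Pi_{\Xi_*})Uf}_{L^\infty}\le C\mu^C(C\mu/\Xi_*)^N\le C\mu^Ce^{-N},
\]
provided that $C^*\ge8$ is large enough. Also, \eq{eq:data} gives
\[
\norm{\Pi_{\Xi_*}(U-G)f}_{L^\infty}\le C\Xi_*^{d/2}e^{-N}.
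\]
These two bounds prove the first assertion.

For $\lambda\in I$ and $|k|>\mu\ge2\lambda$, we have $|k-\lambda\omega|^2/(2\lambda)\ge|k|/4$. Thus \eq{eq:packet} gives
\[
\norm{(\mathrm{Id}-\Pi_\mu)g_\lambda}_{H^d}\le Ce^{-\lambda_*}\le Ce^{-N},\qquad\norm{g_\lambda}\le C .
\]
The first assertion and the boundedness of $U$ on $H^d$ now give the second.
\end{proof}

\subsection{Window-to-propagator stability}

We record a consequence of \eq{eq:energy}. Suppose that the coefficients of $P$ and $P'$ differ uniformly by at most $\varepsilon$. The corresponding solutions satisfy $P(u-u')=(P'-P)u'$. Using $s=m-1$ for $u-u'$ and $s=m$ for $u'$ gives
\begin{equation}
\label{eq:perturb}
\norm{(U-U')\Pi_\Lambda}\le C\varepsilon\Lambda^m\qquad(\Lambda\ge1).
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:radius}]
The matrix $G=\Pi_\Xi U'\Pi_\Xi$ satisfies \eq{eq:data} for both $U$ and $U'$. By Lemma~\ref{lem:window},
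\[
\norm{(U-U')e_k}_{L^\infty}\le C\lambda_*^Ce^{-N}\quad(|k|\le8\lambda_*),\qquad
|(U-U')g_\lambda(x)|\le C\lambda_*^Ce^{-N}\quad(\lambda\in I).
\]
Fix $y,\omega,x$, and let $F$ and $F'$ be the two sums from Proposition~\ref{prop:beam}. Their difference has $2m$ terms, whose amplitudes are holomorphic and bounded by $C$ on $|\lambda|>\lambda_*$. On $I$, that difference is at most $C\lambda_*^Ce^{-N}$. Apply Theorem~\ref{thm:turan} with $\lambda_0=2\lambda_*$, and then use Proposition~\ref{prop:beam} again. The result is
\[
|(U-U')g_\lambda(x)|\le C\lambda^Ce^{-\theta N}\qquad(\lambda\ge2\lambda_*),
\]
uniformly in $y,\omega,x$. By \eq{eq:synthesis}, it follows that $\norm{(U-U')e_k}_{L^\infty}\le C|k|^Ce^{-\theta N}$ for $|k|>8\lambda_*$. There are $O(\Lambda^d)$ modes with $|k|\le\Lambda$, so the Hilbert--Schmidt norm gives the stated bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
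Take $N=\lfloor\min\{\Xi/(C^*C_*R^2),\log(1/\delta)\}\rfloor$. If $N<1$, the claim follows from $\norm{U-U'}\le C$. Otherwise Proposition~\ref{prop:radius} applies. Since $R$ is fixed, powers of $\lambda_*$ can be absorbed by decreasing $\theta$. For some $C_3\ge1$, we obtain
\[
\norm{(U-U')\Pi_\Lambda}\le C\min\{1,\Lambda^{C_3}e^{-\theta N}\}\le C\Lambda e^{-\theta N/C_3}.
\]
This is \eq{eq:main} after renaming the constants.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rough}]
Put $E=\delta^\theta+e^{-c\Xi}$. The case $E\ge1$ is immediate. Otherwise split $f$ at frequency $\Lambda$ to get
\[
\norm{(U-U')f}\le C(\Lambda E+\Lambda^{-s})\norm f_{H^s},
\]
and choose $\Lambda=E^{-1/(1+s)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
We may assume that $\Xi$ is large in terms of $r$. Put $R=\lceil\Xi^{1/3}\rceil$ and $N=\lfloor(r/4)\log\Xi\rfloor$.

Fix a real Schwartz kernel on $\R^{1+d}$ whose Fourier transform is compactly supported and equal to one near zero. Convolve the coefficients with this kernel at scale $1/R$. They change uniformly by at most $C_rR^{-r}$. The new coefficients are entire, and their first $r_0$ derivatives are bounded by $CM$ on the strip of width $1/R$, with $C$ independent of $r$. For large $\Xi$, the roots remain real and separated by $|\xi|/(2M)$. The smoothed operators therefore belong to $\A_R$, with $CM$ in place of $M$.

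By \eq{eq:perturb}, their windows differ by at most $\Xi^{-r}+C_r\Xi^{m-r/3}$. This is at most $e^{-N}$ when $r\ge24m$ and $\Xi$ is large. Also $\Xi_*\le\Xi$ for large $\Xi$. Proposition~\ref{prop:radius} and \eq{eq:perturb} give
\[
\norm{(U-U')\Pi_\Lambda}\le C(\Xi\Lambda)^C\,\Xi^{-\theta r/4}+C_r\Lambda^m\Xi^{-r/3}.
\]
If $r_1$ is large enough, the right-hand side is at most $C_r\Lambda^C\Xi^{-cr}$. As in the proof of Theorem~\ref{thm:main}, the bound $\norm{U-U'}\le C$ reduces the power of $\Lambda$ to one.
\end{proof}

\subsection{Accuracy and cost of the estimator}

\begin{proof}[Proof of Theorem~\ref{thm:estimator}]
\emph{Accuracy.}
Let $F$ be the sum from Proposition~\ref{prop:beam}. By Lemma~\ref{lem:window}, its parameters satisfy $\mathcal J\le CN^C4^{-N}$. Every fit consequently has
\[
|\beta|\le CN^C,\qquad\norm{\widehat F-F}_{L^2(I)}\le CN^C2^{-N}.
\]
The amplitudes of $\widehat F-F$ are bounded by $CN^C$ on $|\lambda|>\lambda_*$, and its exponents are bounded by $C$. Its derivative on $I$ is therefore at most $CN^C$. Combining this with the $L^2$ bound gives
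\[
\sup_I|\widehat F-F|\le CN^C2^{-2N/3}.
\]
Divide by $CN^C$, apply Theorem~\ref{thm:turan} with $n=2m$, and use Proposition~\ref{prop:beam}. After absorbing powers of $N$, this proves the packet estimate. The operator estimate follows from \eq{eq:synthesis}, \eq{eq:Uhat} and Lemma~\ref{lem:window}, by summing over the modes.

\emph{Cost.}
By \eq{eq:packet}, $\sigma$ is an explicit sum of $N^{O(1)}$ elementary functions of $\lambda$. These functions, and the basis functions in \eq{eq:model}, are holomorphic and bounded by $e^{CN}$ on $|\lambda-3\lambda_*|\le2\lambda_*$, uniformly for $S$ in any fixed bounded set. For any fixed $B$, their Taylor polynomials of degree $O(N)$ therefore approximate them to $e^{-BN}$ on $I\times\mathcal K^m$. We regard these as polynomials in $\lambda/\lambda_*$, $\Re S$ and $\Im S$, and round their coefficients to Gaussian rationals with $O(N)$ bits. This takes polynomial time.

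Substitution and exact integration turn \eq{eq:objective} into
\[
\widetilde{\mathcal J}(S,\beta)=\beta^*A(S)\beta-2\Re\big(b(S)^*\beta\big)+a,\qquad A(S)\ge4^{-N}\mathrm{Id}.
\]
For both objectives, the minimizing $\beta$ has norm at most $e^{CN}$. If $B$ is large, the objectives differ by at most $4^{-N}/10$ on this range. Moreover,
\[
\min_\beta\widetilde{\mathcal J}(S,\beta)=\det\begin{pmatrix}A&b\\b^*&a\end{pmatrix}\Big/\det A .
\]
The two determinants are polynomials in $2m$ real variables, of degree $O(N^2)$ and polynomial bit size. They can be computed in polynomial time by evaluation and interpolation.

Whether their quotient is at most a given rational number somewhere in a rational box is an existential sentence in a fixed number of variables. Such sentences are decidable in time polynomial in the degree and bit size \citep{collins1975,bpr2006}. Bisect first on the value and then on the box, for $O(N)$ steps each. The minimum over $\beta$ is $e^{CN}$-Lipschitz in $S$, so the center of the last box minimizes it to within $4^{-N}/10$. Solving $A\beta=b$ at that point produces a fit. The algorithm reads finitely many bits of $(y,\omega,x)$, so its output is measurable.
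\end{proof}

\subsection{Sharpness}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Let $\tau_j$ be the roots of $P_0$ at $\xi=(1,0,\dots,0)$, and put $s_j=\tau_jT$. Define $c_j$ by $\sum_jc_j\tau_j^l=\delta_{l0}$ for $0\le l<m$. The propagator of $P_0$ sends a function $f(x_1)$ to $\sum_jc_jf(x_1+s_j)$. Its multiplier
\[
h(k)=\sum_jc_je^{iks_j}
\]
satisfies $h(0)=1$ and, by assumption, $h(1)\ne1$.

Let $\mathcal B$ be the set of integers $k$ for which all $e^{iks_j}$ lie within a small fixed distance of one. This set contains zero and has bounded gaps, by recurrence of rotations on a torus. If the distance is small enough, then
\begin{equation}
\label{eq:bohr}
|h(k)-h(k+\mu)|\ge\tfrac12|1-h(1)|\qquad(k\in\mathcal B,\ \mu\in1+\mathcal B).
\end{equation}
For a positive $\mu\in1+\mathcal B$ and $|\varepsilon|\mu\le1/2$, set $\kappa_\varepsilon(x_1)=x_1+\varepsilon\sin\mu x_1$. Let $P_\varepsilon$ be obtained from $P_0$ by replacing $D_{x_1}$ with $(\kappa_\varepsilon')^{-1}D_{x_1}$. Its propagator satisfies
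\[
U_\varepsilon f(x_1)=\sum_jc_jf\big(\kappa_\varepsilon^{-1}(\kappa_\varepsilon(x_1)+s_j)\big).
\]
We compare $U_\varepsilon$ with $U_{-\varepsilon}$ for $\varepsilon>0$.

\emph{They differ at frequency $1/\varepsilon$.}
Taylor expansion gives
\[
\kappa_\varepsilon^{-1}(\kappa_\varepsilon(x_1)+s)=x_1+s+\varepsilon\big(\sin\mu x_1-\sin\mu(x_1+s)\big)+O(\varepsilon^2\mu).
\]
For $k>0$, the coefficient of $e^{i(k+\mu)x_1}$ in $(U_\varepsilon-U_{-\varepsilon})e^{ikx_1}$ is therefore
\[
k\varepsilon\big(h(k)-h(k+\mu)\big)+O(k^2\varepsilon^2+k\varepsilon^2\mu).
\]
Fix a small $c_0\in(0,1/2)$. If $\varepsilon\mu$ is sufficiently small in terms of $c_0$ and the gaps of $\mathcal B$, there is $k\in\mathcal B$ with $c_0\le k\varepsilon\le2c_0$, and the error term is $O(c_0^2)$. By \eq{eq:bohr},
\begin{equation}
\label{eq:differ}
\norm{(U_\varepsilon-U_{-\varepsilon})\Pi_{1/\varepsilon}}\ge\gamma_0>0 .
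\end{equation}

\emph{Their windows coincide when $\mu>2\Xi$.}
The operator $U_\varepsilon$ commutes with translation by $2\pi/\mu$ in $x_1$ and with all translations in the other variables. It couples two modes only if they differ by a multiple of $(\mu,0,\dots,0)$. Hence $\Pi_\Xi U_\varepsilon\Pi_\Xi$ is diagonal. Translation by $\pi/\mu$ in $x_1$ conjugates $U_\varepsilon$ to $U_{-\varepsilon}$ and leaves diagonal entries unchanged. The two windows are therefore equal.

\emph{Choice of parameters.}
For (a) and (b), choose $\mu\in1+\mathcal B$ with $2\Xi<\mu\le2\Xi+C$. The operators $P_{\pm\varepsilon}$ lie in $\A_R$ when $\varepsilon\mu^{m+r_0}e^{\mu/R}$ is small, which permits $\varepsilon=e^{-C\Xi}$. They lie in $\mathcal C^r$ when $\varepsilon\mu^{m+r}\le c_r$. For (c), take $\mu=1$ and $\varepsilon=c\delta\Xi^{-m}$, so that \eq{eq:window} follows from \eq{eq:perturb}. In each case, \eq{eq:differ} gives the assertion.
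\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:horizon}]
The lower bounds follow from Theorems~\ref{thm:main} and~\ref{thm:smooth}, and the upper bounds from Theorem~\ref{thm:sharp}. The condition $\delta\le1/\Xi$ absorbs the factor $\Xi^m$ in case (c). It also makes $\min\{\Xi,\log(1/\delta)\}$ large enough to absorb additive constants.
\end{proof}

\section{Limitations}
\label{app:limitations}

The upper and lower bounds match in order, but their constants do not. In particular, we do not determine the best noise exponent, or the exact power of $\Xi$ for $C^r$ coefficients. The constants deteriorate with $T$, and the proof of Theorem~\ref{thm:turan} gives a small value of $\theta_n$.

The equations are linear, scalar, periodic and strictly hyperbolic. Boundaries, material interfaces and characteristic roots of variable multiplicity are not covered.

The polynomial running time concerns the fit for one source and one receiver. It relies on real algebraic geometry rather than gradient descent, and no comparable cost is claimed for the synthesis integral in \eq{eq:Uhat}. No numerical experiments were performed.

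\begin{thebibliography}{99}
\bibitem[Basu et~al.(2006)]{bpr2006} S.~Basu, R.~Pollack, M.-F.~Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem[Batenkov(2015)]{batenkov2015} D.~Batenkov. Complete algebraic reconstruction of piecewise-smooth functions from Fourier data. \emph{Math. Comp.} 84, 2015.
\bibitem[Batenkov et~al.(2021)]{bgy2021} D.~Batenkov, G.~Goldman, Y.~Yomdin. Super-resolution of near-colliding point sources. \emph{Inf. Inference} 10, 2021.
\bibitem[Benamou et~al.(2004)]{benamou2004} J.-D.~Benamou, F.~Collino, O.~Runborg. Numerical microlocal analysis of harmonic wavefields. \emph{J. Comput. Phys.} 199, 2004.
\bibitem[Cai et~al.(2026)]{cai2026} Y.~Cai, Z.~Qiu, Y.~Shu, J.~Wu, Y.~Li, T.~Wang, X.~Chen. Windowed Fourier propagator: A frequency-local neural operator for wave equations in inhomogeneous media. arXiv:2603.14289, 2026.
\bibitem[Chen and Sanz-Alonso(2026)]{chen2026} J.~Chen, D.~Sanz-Alonso. Convergence rates for learning pseudo-differential operators. arXiv:2601.04473, 2026.
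\bibitem[Collins(1975)]{collins1975} G.~E.~Collins. Quantifier elimination for real closed fields by cylindrical algebraic decomposition. \emph{Lecture Notes in Comput. Sci.} 33, 1975.
\bibitem[Demanet and Townsend(2019)]{demanet2019} L.~Demanet, A.~Townsend. Stable extrapolation of analytic functions. \emph{Found. Comput. Math.} 19, 2019.
\bibitem[Fang et~al.(2017)]{fang2017} J.~Fang, J.~Qian, L.~Zepeda-N\'u\~nez, H.~Zhao. Learning dominant wave directions for plane wave methods for high-frequency Helmholtz equations. \emph{Res. Math. Sci.} 4, 2017.
\bibitem[Golub and Pereyra(1973)]{golub1973} G.~H.~Golub, V.~Pereyra. The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate. \emph{SIAM J. Numer. Anal.} 10, 1973.
\bibitem[Gottlieb and Shu(1997)]{gottlieb1997} D.~Gottlieb, C.-W.~Shu. On the Gibbs phenomenon and its resolution. \emph{SIAM Rev.} 39, 1997.
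\bibitem[Hagedorn and Joye(1999)]{hagedorn1999} G.~A.~Hagedorn, A.~Joye. Semiclassical dynamics with exponentially small error estimates. \emph{Comm. Math. Phys.} 207, 1999.
\bibitem[H\"ormander(1985)]{hormander} L.~H\"ormander. \emph{The Analysis of Linear Partial Differential Operators III}. Springer, 1985.
\bibitem[Li and Demanet(2016)]{lidemanet2016} Y.~E.~Li, L.~Demanet. Full-waveform inversion with extrapolated low-frequency data. \emph{Geophysics} 81, 2016.
\bibitem[Li et~al.(2021)]{li2021} Z.~Li, N.~Kovachki, K.~Azizzadenesheli, B.~Liu, K.~Bhattacharya, A.~Stuart, A.~Anandkumar. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem[Nazarov(1993)]{nazarov1993} F.~L.~Nazarov. Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type. \emph{Algebra i Analiz} 5, 1993.
\bibitem[N'guessan and Kim(2026)]{mino} G.~L.~R.~N'guessan, B.~J.~Kim. MiNO: Cotangent-bundle propagator learning for PDEs. arXiv:2608.15187, 2026.
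\bibitem[Ralston(1982)]{ralston1982} J.~Ralston. Gaussian beams and the propagation of singularities. In \emph{Studies in Partial Differential Equations}, MAA Stud. Math. 23, 1982.
\bibitem[Ransford(1995)]{ransford1995} T.~Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem[Sakarvadia et~al.(2025)]{sakarvadia2025} M.~Sakarvadia et~al. The false promise of zero-shot super-resolution in machine-learned operators. Preprint, 2025.
\bibitem[Sj\"ostrand(1982)]{sjostrand1982} J.~Sj\"ostrand. Singularit\'es analytiques microlocales. \emph{Ast\'erisque} 95, 1982.
\bibitem[Subedi and Tewari(2026)]{subedi2026} U.~Subedi, A.~Tewari. Is zero-shot super-resolution possible in operator learning? arXiv:2606.00296, 2026.
\bibitem[Tijdeman(1971)]{tijdeman1971} R.~Tijdeman. On the number of zeros of general exponential polynomials. \emph{Indag. Math.} 33, 1971.
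\bibitem[Tur\'an(1984)]{turan1984} P.~Tur\'an. \emph{On a New Method of Analysis and Its Applications}. Wiley, 1984.
\bibitem[Wang and Townsend(2023)]{wang2023} C.~Wang, A.~Townsend. Operator learning for hyperbolic partial differential equations. arXiv:2312.17489, 2023.
\end{thebibliography}

\end{document}
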